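\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Four-Point Regret Analysis for Conformal-Style Quantile Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When bandit arms are ranked by an upper quantile, the learner needs an index that tracks this quantile. The policy ACP-UCB1 of Du and Xu uses the upper endpoint of a conformal interval and attains logarithmic regret. Its scores are recomputed from the current sample and calibrated at a random level, which the original proof handles through oracle scores, a perturbation bound, and uniform concentration of score quantiles. We give a proof that needs none of these. If the empirical distribution function of the rewards is accurate at four fixed points, then two interval inclusions force the conformal correction to be small. Hoeffding's inequality and the usual UCB count complete the argument. We recover the full theorem, with the same leading term, under weaker hypotheses and with an explicit additive constant.
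\end{abstract}

\section{Introduction}
\label{sec:intro}

In a stochastic multi-armed bandit, a learner repeatedly samples one of several unknown distributions and tries to spend most of its samples on the best one. When the best arm is the one with the largest mean, the analysis of UCB1 by \citet{auer2002finite} is short. Hoeffding's inequality keeps each estimate within its exploration bonus, and an inferior arm is abandoned once its bonus falls below half of its gap. Optimistic policies have since been developed for quantiles \citep{szorenyi2015} and for general functionals of the reward distribution \citep{cassel2018}.

\citet{du2026} connect the quantile objective with conformal prediction. Their policy, ACP-UCB1, starts from the interval between two empirical reward quantiles, called the anchors. It corrects this interval by a score quantile, as in conformalized quantile regression \citep{romano2019}, and tunes the calibration level online, as in adaptive conformal inference \citep{gibbs2021}. Their main theorem gives logarithmic regret for the \((1-\alpha/2)\)-quantile, and theirs is the only proof of it that we know. The obstacle is that the anchors, the scores, and the level all depend on the same observations. They overcome it by showing that the empirical correction approximates a population correction uniformly over all levels.

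However, the regret bound only needs the correction to be small, and this can be checked directly. Suppose that each anchor lies within \(d\) of its population value. Widened by \(2d\) on each side, the empirical interval contains the population interval widened by \(d\). Narrowed by \(2d\), it lies inside the population interval narrowed by \(d\). If the outer fixed interval holds enough observations and the inner one holds too few, the correction lies between \(-2d\) and \(2d\). All of these conditions, including those on the anchors, can be read from the empirical distribution function at the four endpoints of the two fixed intervals.

The devices behind this argument are classical. Locating a sample quantile by applying Hoeffding's inequality on either side of it is a textbook method \citep[Section~2.3.2]{serfling1980}. Trapping a data-dependent interval between fixed intervals is familiar from exponential bounds for the sample median absolute deviation; see \citet{serfling2009} and \citet[Appendix~B]{loh2015}. This is the closest precedent for our lemma, since the conformal score is an absolute deviation from the midpoint of the anchors, minus their half-distance. For split conformalized quantile regression, where the anchors are fitted on separate data, closeness to the oracle interval is studied by \citet{sesia2020} and \citet{yao2025}. Our count of suboptimal pulls follows \citet{auer2002finite}, and we use the initialization length and the localized level as \citet{du2026} do.

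This paper makes two contributions. First, we prove the regret theorem for ACP-UCB1 from one deterministic lemma and Hoeffding's inequality for Bernoulli variables. Second, the same proof weakens the hypotheses: regularity is needed only at the nominal level, and a smaller exploration coefficient is allowed.

\section{Problem Formulation}
\label{sec:setup}

This section and the next recall the model and the policy of \citet{du2026}.

\subsection{Reward Model}

There are \(K\ge2\) arms. Arm \(j\) carries an i.i.d.\ sequence \(Y_{j,1},Y_{j,2},\ldots\) with distribution function \(F_j\) and density \(f_j\), and its \(s\)-th pull reveals \(Y_{j,s}\). We write \(I_t\) for the arm chosen in round \(t\), and \(T_j(t)\) for the number of pulls of arm \(j\) in the first \(t\) rounds.

\subsection{Central Intervals and Scores}

Fix \(0<\underline\alpha\le\alpha\le\overline\alpha<1\), and put
\(q_j^{\rm low}=F_j^{-1}(\alpha/2)\) and \(q_j^{\rm high}=F_j^{-1}(1-\alpha/2)\).
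The score of \(y\) relative to \(\ell\le u\) is \(S(y;\ell,u)=\max\{\ell-y,\,y-u\}\). For every real \(z\),
\begin{equation}
S(y;\ell,u)\le z
\quad\Longleftrightarrow\quad
y\in[\ell-z,\,u+z],
\label{eq:score}
\end{equation}
where an interval with reversed endpoints is empty. Define
\(g_j(z)=f_j(q_j^{\rm high}+z)+f_j(q_j^{\rm low}-z)\). Integration gives, again for every real \(z\),
\begin{equation}
F_j(q_j^{\rm high}+z)-F_j(q_j^{\rm low}-z)
=1-\alpha+\int_0^z g_j(v)\,dv .
\label{eq:mass}
\end{equation}

\subsection{Regret Criterion}

The value of arm \(j\) is \(u_j^\star=q_j^{\rm high}\). If \(A\) is the unique arm of largest value, the gaps and the pseudo-regret are
\[
\Delta_j=u_A^\star-u_j^\star,
\qquad
R_n^{\rm ACP}=\sum_{j\ne A}\Delta_j\,\E[T_j(n)].
\]

\section{Methodology}
\label{sec:policy}

We describe ACP-UCB1 in three parts: the endpoint, the level, and the index.

\subsection{Empirical Endpoint}

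For \(\tau\in(0,1)\), the empirical \(\tau\)-quantile of a finite list is the least number \(z\) such that at least a fraction \(\tau\) of the entries are at most \(z\). Let
\(\widehat F_{j,s}(x)=s^{-1}\sum_{r\le s}\ind\{Y_{j,r}\le x\}\).
After \(s\) pulls of arm \(j\), the anchors \(\hat q_{j,s}^{\rm low}\) and \(\hat q_{j,s}^{\rm high}\) are the empirical \((\alpha/2)\)- and \((1-\alpha/2)\)-quantiles of \(Y_{j,1},\ldots,Y_{j,s}\). Given the current level \(\alpha_{j,s+1}\), the correction \(\widehat c_{j,s+1}\) is the empirical \((1-\alpha_{j,s+1})\)-quantile of the recomputed scores
\[
S\bigl(Y_{j,r};\hat q_{j,s}^{\rm low},\hat q_{j,s}^{\rm high}\bigr),
\qquad 1\le r\le s.
\]
The conformal endpoints are
\[
L_{j,s+1}=\hat q_{j,s}^{\rm low}-\widehat c_{j,s+1},
\qquad
U_{j,s+1}=\hat q_{j,s}^{\rm high}+\widehat c_{j,s+1}.
\]

\subsection{Level Update}

The first level is any \(\alpha_{j,2}\in[\underline\alpha,\overline\alpha]\). For \(s\ge2\), the policy takes a step size \(\eta_{j,s}\), forms
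\(\alpha_{j,s}+\eta_{j,s}\bigl(\alpha-\ind\{Y_{j,s}\notin[L_{j,s},U_{j,s}]\}\bigr)\),
and lets \(\alpha_{j,s+1}\) be the nearest number that satisfies
\begin{equation}
\alpha_{j,s+1}\in[\underline\alpha,\overline\alpha],
\qquad
|\alpha_{j,s+1}-\alpha|\le\lambda\sqrt{\frac{\log s}{s}} .
\label{eq:level}
\end{equation}
Here \(\lambda>0\) is a parameter. We use nothing about the update except \eqref{eq:level}.

\subsection{Index Rule}

Let \(n\) be the horizon, \(b>0\) the exploration coefficient, and \(\rho\) the radius in Assumption~\ref{assum:density} below. Every arm first receives
\[
s_0=\max\left\{\left\lceil\frac{b^2\log n}{16\rho^2}\right\rceil,\,2\right\}
\]
pulls. In each round \(t>Ks_0\), the policy pulls an arm that maximizes
\[
W_j(t)=U_{j,T_j(t-1)+1}+b\sqrt{\frac{\log t}{T_j(t-1)}},
\]
with ties broken arbitrarily.

\section{Theoretical Analysis}
\label{sec:theory}

We now state the regularity condition and the regret bound, and then compare the two proofs.

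\subsection{Regularity at the Nominal Level}

\begin{assumption}
\label{assum:density}
There are positive constants \(r_y,r_s,f_{\min},g_{\min}\) such that, for every arm \(j\):

(a) \(f_j(x)\ge f_{\min}\) whenever \(x\) is within \(r_y\) of \(q_j^{\rm low}\) or of \(q_j^{\rm high}\);

(b) \(g_j(z)\ge g_{\min}\) whenever \(|z|\le r_s\).

\noindent We put \(\rho=\min\{r_s,r_y/2\}\).
\end{assumption}

\begin{remark}
\label{rem:assumption}
Assumption~1 of \citet{du2026} implies this condition with the same constants. Let \(G_j\) be the distribution function of \(S(Y_{j,1};q_j^{\rm low},q_j^{\rm high})\), and let \(c_j(\beta)=G_j^{-1}(1-\beta)\). For every \(\beta\in[\underline\alpha,\overline\alpha]\), they require \(f_{\min}\le f_j\le f_{\max}\) within \(r_y\) of \(q_j^{\rm low}-c_j(\beta)\) and of \(q_j^{\rm high}+c_j(\beta)\), and they require the score density \(g_j\) to be at least \(g_{\min}\) within \(r_s\) of \(c_j(\beta)\). Then \(c_j(\alpha)=0\), because \(G_j(0)=1-\alpha\) and \(G_j\) is strictly increasing near \(c_j(\alpha)\). Taking \(\beta=\alpha\) gives (a) and (b).
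\end{remark}

\subsection{Main Regret Guarantee}

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{assum:density} hold, and let the optimal arm \(A\) be unique. Suppose that \(r_y,r_s\ge\Delta_j/4\) for all \(j\ne A\), and that
\[
b\ge\frac{17}{f_{\min}},
\qquad
0<\lambda\le\frac{b\,g_{\min}}4,
\qquad
n\ge Ks_0 .
\]
Then ACP-UCB1 satisfies, for every \(j\ne A\),
\begin{equation}
\E[T_j(n)]\le\frac{4b^2\log n}{\Delta_j^2}+3,
\label{eq:main}
\end{equation}
and hence
\[
R_n^{\rm ACP}\le\sum_{j\ne A}\frac{4b^2\log n}{\Delta_j}+3\sum_{j\ne A}\Delta_j .
\]
\end{theorem}

Appendix~\ref{app:proofs} contains the complete proof. Theorem~1 of \citet{du2026} asserts \eqref{eq:main} with an unspecified constant \(B_j\) in place of \(3\). It assumes the stronger regularity in Remark~\ref{rem:assumption} and the larger threshold \(b\ge64/\min\{f_{\min},g_{\min}\}\), and its other hypotheses are the same. It is therefore contained in Theorem~\ref{thm:main}.

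\subsection{Comparison With the Original Proof}

\citet{du2026} split the endpoint error into an anchor error, a score-quantile error, and a drift caused by the level. To bound the second term, they introduce i.i.d.\ oracle scores and apply the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant. They then invert the score distribution uniformly in the level, and return to the recomputed scores by a perturbation bound for empirical quantiles. To bound the third term, they use a Lipschitz estimate for \(c_j(\cdot)\).

Our proof keeps the classical bound on the anchors and the UCB count. Everything in between is replaced by the two inclusions in \eqref{eq:inclusions}. Dependence among the scores causes no difficulty, because only rewards below fixed thresholds are counted. The random level needs no uniform concentration inequality, because the same four counts serve every level allowed by \eqref{eq:level}. The population correction \(c_j(\cdot)\) does not enter the proof.

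\section{Conclusion}

We have shown that the logarithmic regret of ACP-UCB1 rests on the same two tools as that of UCB1, namely Hoeffding's inequality and optimism. For each arm, sample size, and round, UCB1 needs one sample average to be accurate, and ACP-UCB1 needs four. Once these four are accurate, the conformal step is controlled deterministically, for any level update that respects \eqref{eq:level}.

\appendix

\section{Proofs for the Regret Theorem}
\label{app:proofs}

The only result we import is the inequality of \citet{hoeffding1963} for an average of \(s\) i.i.d.\ Bernoulli variables. For fixed \(j\), \(s\), \(x\), and \(\delta>0\), it gives
\begin{equation}
\Pp\bigl(|\widehat F_{j,s}(x)-F_j(x)|\ge\delta\bigr)\le2e^{-2s\delta^2}.
\label{eq:hoeffding}
\end{equation}

\subsection{Auxiliary Lemma}

\begin{lemma}
\label{lem:four}
Let Assumption~\ref{assum:density} hold. Fix an arm \(j\), a sample size \(s\ge2\), and \(\varepsilon>0\) with \(3\varepsilon\le\rho\). Suppose that \(|\alpha_{j,s+1}-\alpha|\le3g_{\min}\varepsilon\) and that
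\begin{equation}
|\widehat F_{j,s}(x)-F_j(x)|<f_{\min}\varepsilon
\qquad\text{for }x\in\{q_j^{\rm low}\pm4\varepsilon,\ q_j^{\rm high}\pm4\varepsilon\}.
\label{eq:four}
\end{equation}
Then \(|U_{j,s+1}-u_j^\star|\le12\varepsilon\).
\end{lemma}

\begin{proof}
Write \(\beta=\alpha_{j,s+1}\), drop the arm and time subscripts, and name the four points
\[
x_1=q^{\rm low}-4\varepsilon,\qquad
x_2=q^{\rm low}+4\varepsilon,\qquad
x_3=q^{\rm high}-4\varepsilon,\qquad
x_4=q^{\rm high}+4\varepsilon .
\]
Note that \(3\varepsilon\le r_s\) and \(4\varepsilon\le r_y\). By Assumption~\ref{assum:density}(a), moving a distance \(4\varepsilon\) from either population quantile changes \(F\) by at least \(4f_{\min}\varepsilon\). So \eqref{eq:four} gives \(\widehat F(x_1)<\alpha/2<\widehat F(x_2)\) and \(\widehat F(x_3)<1-\alpha/2<\widehat F(x_4)\). Hence \(\hat q^{\rm low}\in(x_1,x_2]\) and \(\hat q^{\rm high}\in(x_3,x_4]\). Both of these intervals have length \(8\varepsilon\), so
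\begin{equation}
[\hat q^{\rm low}-8\varepsilon,\ \hat q^{\rm high}+8\varepsilon]\supseteq(x_1,x_4],
\qquad
[\hat q^{\rm low}+8\varepsilon,\ \hat q^{\rm high}-8\varepsilon]\subseteq(x_2,x_3].
\label{eq:inclusions}
\end{equation}

We have \(g(v)\ge g_{\min}\) for \(|v|\le3\varepsilon\) by Assumption~\ref{assum:density}(b), and \(g(v)\ge2f_{\min}\) for \(3\varepsilon\le|v|\le4\varepsilon\) by Assumption~\ref{assum:density}(a). Thus \eqref{eq:mass} at \(z=\pm4\varepsilon\), together with \eqref{eq:four}, yields
\begin{align*}
\widehat F(x_4)-\widehat F(x_1)
&>1-\alpha+(3g_{\min}+2f_{\min})\varepsilon-2f_{\min}\varepsilon
\ge1-\beta,\\
\widehat F(x_3)-\widehat F(x_2)
&<1-\alpha-(3g_{\min}+2f_{\min})\varepsilon+2f_{\min}\varepsilon
\le1-\beta .
\end{align*}
So \((x_1,x_4]\) holds more than a fraction \(1-\beta\) of the sample, and \((x_2,x_3]\) holds less. The latter is also true when \((x_2,x_3]\) is empty, since \(\beta<1\).

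By \eqref{eq:score} and \eqref{eq:inclusions}, more than a fraction \(1-\beta\) of the scores are at most \(8\varepsilon\), and less than that fraction are at most \(-8\varepsilon\). Therefore \(|\widehat c\,|\le8\varepsilon\), and
\[
|U-u^\star|\le|\hat q^{\rm high}-q^{\rm high}|+|\widehat c\,|\le12\varepsilon .
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix \(j\ne A\) and put \(\ell_j=4b^2\log n/\Delta_j^2\). The conditions \(r_y,r_s\ge\Delta_j/4\) give \(\rho\ge\Delta_j/8\), so \(s_0\le\ell_j+2\). For \(s_0\le s<t\le n\), let
\[
\varepsilon_{s,t}=\frac b{12}\sqrt{\frac{\log t}{s}} .
\]
The definition of \(s_0\) gives \(3\varepsilon_{s,t}\le\rho\). Moreover, \eqref{eq:level} and \(\lambda\le bg_{\min}/4\) give \(|\alpha_{i,s+1}-\alpha|\le3g_{\min}\varepsilon_{s,t}\) for every arm \(i\).

Call a round \(t\in(Ks_0,n]\) \emph{good} if \eqref{eq:four} holds with \(\varepsilon=\varepsilon_{s,t}\) for both arms \(A\) and \(j\) and for all \(s_0\le s<t\). Let \(N\) be the number of rounds in \((Ks_0,n]\) that are not good. Being good consists of at most \(8t\) inequalities. By \eqref{eq:hoeffding}, each fails with probability at most
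\[
2\exp(-2sf_{\min}^2\varepsilon_{s,t}^2)=2t^{-b^2f_{\min}^2/72}\le2t^{-4},
\]
since \(17^2>4\cdot72\). As \(Ks_0\ge4\), it follows that
\[
\E[N]\le\sum_{t\ge5}16t^{-3}\le16\int_4^\infty x^{-3}\,dx=\frac12 .
\]

In a good round \(t\), apply Lemma~\ref{lem:four} to each arm \(i\in\{A,j\}\) with \(s=T_i(t-1)\). The resulting bound \(12\varepsilon_{s,t}\) is exactly the exploration bonus of that arm. If \(I_t=j\), then
\[
u_A^\star\le W_A(t)\le W_j(t)\le u_j^\star+2b\sqrt{\frac{\log t}{T_j(t-1)}},
\]
which forces \(T_j(t-1)\le\ell_j\).

Now consider the last pull of arm \(j\) that occurs either during initialization or in a good round. Just after it, the arm has been pulled at most \(\max\{s_0,\ell_j+1\}\le\ell_j+2\) times, and at most \(N\) further pulls can follow. Hence \(T_j(n)\le\ell_j+2+N\), and taking expectations proves \eqref{eq:main}. Multiplying by \(\Delta_j\) and summing over \(j\ne A\) gives the regret bound.
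\end{proof}

\end{document}
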